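# A SUPERPOLYNOMIAL SMOOTHED LOWER BOUND FOR THE PRIMAL-DUAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The primal-dual algorithm of Dantzig, Ford, and Fulkerson does not have polynomial smoothed complexity. For infinitely many $m$ we give a linear program with $m$ equations on which the algorithm, started from the zero dual solution, solves $m^{\Omega(\log m/\log\log m)}$ restricted primal problems. The bound survives every nondegenerate perturbation of the coefficients, zeros included, by at most a fixed negative power of $m$. It does not depend on how the restricted problems are solved.

## CONTENTS

1. Introduction
2. The Algorithm and the Timed Problem
3. The Construction
4. The Restricted Problems
5. The Sequence of Cycles
6. The Lower Bound
7. A Numerical Example

## 1. INTRODUCTION

Dantzig, Ford, and Fulkerson [6] carried Kuhn's assignment method [10] over to general linear programs, hoping that its observed efficiency would carry over too. Zadeh [12] showed that the method can take exponentially many steps even on networks. For networks, however, such examples are fragile. Brunsch, Cornelissen, Manthey, Röglin, and Rösner [3] proved that the successive shortest path form of the method is polynomial in expectation when the costs are randomly perturbed.

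For general programs, Spielman and Teng [11] add Gaussian noise to the constraint data. An algorithm has *polynomial smoothed complexity* if its expected number of steps is polynomial in the dimensions and in the reciprocal of the standard deviation. They proved this for a parametric simplex method and raised the question for other variants. Their bound has been much improved [5,7,2]. The lower bounds in [7,2] are polynomial in the same parameters. Superpolynomial bounds are known for perturbations that preserve zero coefficients [4,1], but those perturbations leave intact the structure behind examples of the Klee-Minty type [9].

We answer the question negatively for the primal-dual algorithm. Our programs require at least

$$m^{\ln m/(9\ln\ln m)}$$

changes of the dual solution after any nondegenerate perturbation of size $m^{-C}$, for a suitable constant $C$. The perturbation may be chosen by someone trying to help the algorithm. The start is the usual one for positive costs. Each restricted problem counts as a single step, so no pivot rule or faster subroutine can reduce the count. The bound persists if the error variables are given new weights before every step, provided the ratios of the weights are bounded by a polynomial fixed in advance.

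The difficulty is that in so long a run most steps must make progress far smaller than the noise. Quantities that small cannot be written into the data. We therefore make the algorithm produce them. One group of equations measures the slacks of the remaining equations and trims them to a polynomially smaller size. It then starts the next group many times, and that group does the same at the smaller scale. The trimming is a form of successive approximation, as used in analog-to-digital conversion. The idea of spending most of the available quantities to make the rest polynomially smaller, and then repeating, is that of Karmarkar and Karp [8].

The result concerns the algorithm as published, in which all error variables are retained in every restricted problem. It makes no claim about variants that discard them. The constant $C$ is large, and we have not tried to reduce it.

## 2. THE ALGORITHM AND THE TIMED PROBLEM

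Consider the program

$$\text{minimize } cx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1}$$

with $m$ equations and with $b>0$, $c>0$. Call it *nondegenerate* if $b$ is not in the span of any $m-1$ columns of $[A\ I]$.

The algorithm starts from $\pi=0$ and keeps every *gap* $c_j-\pi A_j$ nonnegative. In one *cycle* it solves the restricted primal problem

$$\begin{gathered}\text{minimize }\sum_i w_i\varepsilon_i\quad\text{subject to}\quad Ax+\varepsilon=b,\quad x\ge0,\quad\varepsilon\ge0,\\ x_j=0\ \text{ whenever the gap of } x_j \text{ is positive}.\end{gathered} \tag{2}$$

With optimal multipliers $\sigma$ of (2), it replaces $\pi$ by $\pi+\theta\sigma$, taking $\theta$ as large as the gaps permit.

In [6] all weights $w_i$ equal 1. We allow positive weights that change between cycles. The bounding equation appended in [6] has no effect when $c>0$, since its slack stays basic and its multiplier stays zero.

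We regard $\theta$ as the duration of the cycle. During a cycle, the gap of $x_j$ changes at a rate equal to its reduced cost $-\sigma A_j$ in (2). Thus a variable $x_j$ that has been unattractive must wait before it can be used again. An error variable never waits.

It is convenient to study this distinction in a separate model. A *timed problem* has *activities* $v_j$ and, for each row $r$, a *slack* $u_r$ and a *timer* $s_r\ge0$. The row is *open* if $s_r=0$ and *closed* otherwise. In one cycle we solve

$$\begin{gathered}\text{maximize } pv\quad\text{subject to}\quad Gv+u=h,\quad v\ge0,\quad u\ge0,\\ u_r=0\ \text{ for every closed row } r.\end{gathered} \tag{3}$$

Let $y$ be the optimal multipliers, which we call *prices*. The timers then move according to

$$\dot s_r=y_r \tag{4}$$

until some positive timer reaches zero.

Suppose a basis uses no slack of a closed row and has a positive basic solution. It is optimal if all reduced profits $p_j-yG_j$ are nonpositive and every row with a negative price is closed. In that case the optimal prices are unique.

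Section 6 realizes the timed problem inside (1). The activities will be error variables, and the timers will be gaps.

## 3. THE CONSTRUCTION

Let $R$ be a sufficiently large integer, and put

$$\begin{gathered}q=R^9,\qquad E=\lceil(\ln q)^2\rceil,\qquad \ell=\left\lfloor\frac{\ln R}{\ln(3E+1)}\right\rfloor,\\ \kappa=q^{-1/E},\qquad\alpha=1-\kappa,\qquad\delta_i=\kappa^i/q,\qquad\eta_k=q^{-3k}.\end{gathered} \tag{5}$$

As $R\to\infty$ we have $\alpha\sim1/\ln q$ and $\ell\alpha\to0$. Also $3^\ell\le R$, and $q^{-4}\le\delta_i\le q^{-1}$ for $0\le i\le3E$.

**The schedule.** The following *phases*, with the stated lengths, are numbered $t=0,\dots,F$ in order:

- an initial phase of length 1;
- for $i=1,\dots,3E$, *test* $i$ of length $T_i=\alpha\kappa^{40i}$, followed by *recovery* $i$ of length $2T_i$;
- $R$ repetitions of a *pulse* of length $\omega=q^{-126}$ followed by a *run* of length $4\omega$;
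- a final phase of length $1/2$.

The index $F+1$ denotes *rest*. Write $d_t$ for the length of phase $t$, and $a_t=d_0+\dots+d_t$. Since $1-\kappa^{40}\ge36\alpha$,

$$\sum_{j\ge i}3T_j\le\frac{T_i}{12\alpha}. \tag{6}$$

Hence $1\le a_t\le2$. Moreover $d_t\ge\omega$ and $F+1\le3R$.

**The rows.** There are levels $0,1,\dots,\ell$, larger numbers being called *deeper*. Each level $k\ge1$ has *clock rows* $(k,t)$ for $0\le t\le F$. Level 0 has just one clock row, $(0,0)$. Its schedule consists of a single pulse followed by rest, and its rest is counted as a run.

Next, for $k=\ell-1,\dots,1$ in turn, and for every row $r$ of a level deeper than $k$, give level $k$ the *trim rows* $(k,r,i)$, $1\le i\le D_k(r)$. Here

$$D_k(r)=\begin{cases}E&\text{if } r \text{ is a clock row of level } k+1,\\2E&\text{if } r\text{ is a trim row of level } k+1,\\3E&\text{if } r\text{ is deeper than level }k+1.\end{cases}$$

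We call $r$ the *target* of these rows.

For $k\ge1$ and a row $r$ of level at least $k$, define

$$h_r^k=\begin{cases}\eta_k&\text{if } r\text{ is a clock row of level } k,\\ \eta_k/q&\text{if } r\text{ is a trim row of level } k,\\ \eta_k/q^2&\text{if } r\text{ is deeper than level } k.\end{cases} \tag{7}$$

These choices give

$$\kappa^{D_k(r)}\eta_k/q^2=h_r^{k+1}. \tag{8}$$

The right side $h_r$ is 1 in row $(0,0)$ and $h_r^1$ in every other row.

**The activities.** Row $(0,0)$ has a *drain*, an activity with profit $-1$ whose only nonzero entry is a 1 in that row. Every other activity is *controlled* by a level $k$, as listed in Table 1. Level 0 controls only drains, and level $\ell$ controls nothing.

**Table 1. ACTIVITIES CONTROLLED BY LEVEL $k$**

| Activity | Entries outside the clock rows of level $k$ | Profit $p_j$ | Raised profit |
|---|---|---|---|
| drain of $(k+1,t)$ | 1 in $(k+1,t)$ | $-1$ | $a_t$ in pulses |
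| dump of a deeper row $r$ | 1 in $r$ | $-3$ | $-1/q$ in recoveries |
| probe $(k,r,i)$ | 1 in $(k,r,i)$; $\delta_i$ in $r$ | $-3$ | $\delta_i/q$ in test $i$ |
| trim $(k,r,i)$ | 1 in $(k,r,i)$; $2\alpha\delta_i$ in $r$ | $-1$ | $-4\alpha\delta_i/q$ in all tests and recoveries |

The last column determines the remaining entries. Let $P_j(t)$ be the raised profit in the indicated phases, and let it be $p_j$ in all other phases and at rest. Give activity $j$ the entry

$$P_j(t)-P_j(t+1) \tag{9}$$

in clock row $(k,t)$. Thus the data are fixed, and the profits will be raised only through the prices of the clock rows.

All entries of $G$ have absolute value at most 4. If $N_k$ counts the rows of level at least $k$, then $N_k\le3R+(3E+1)N_{k+1}$. The numbers $N$ of rows and $K$ of activities therefore satisfy

$$R\le N\le R^2,\qquad K\le3N. \tag{10}$$

We call these data *nominal*. In Sections 4 and 5 the *actual* data $\tilde G,\tilde h,\tilde p$ may differ from them by at most $q^{-150}$ in each entry. The vector $\tilde p$ may change within this tolerance from cycle to cycle. We assume that $\tilde h$ is not in the span of any $N-1$ columns of $[\tilde G\ I]$.

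## 4. THE RESTRICTED PROBLEMS

We describe a basis by assigning to each row one variable, said to *hold* it. A row is held by its slack unless stated otherwise.

A *position* of level $k$ consists of a phase $t$, possibly rest, and a set of *engaged* trim rows of that level. The clock rows $(k,t')$ with $t'\ge t$ are held by their drains. The engaged rows are held by their trims.

A *context* for level $k$ consists of positions of levels $0,\dots,k-1$, with level $k-1$ in a pulse or a run and all earlier levels in runs. We speak accordingly of a *pulse context* or a *run context*.

A *state of depth $k$* consists of such a context and a position of level $k$, with three provisions.

- Under a pulse context, level $k$ is in phase 0 and has no engaged rows. This is the *charging* state.
- If level $k$ is in test $i$, no row $(k,r,i)$ is engaged, and each probe $(k,r,i)$ holds either its own row or its target. In the second case the probe is *blocked*.
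- If level $k$ is in a recovery, some deeper rows may be held by dumps controlled by level $k$.

**Theorem 1.** *Let $B$ be the nominal basis matrix of a context, a state, or a state with its probes replaced by slacks. Then for every row vector $y$,*

$$\|y\|_\infty\le q^5\|yB\|_\infty .$$

*If no probe is blocked, $q^5$ can be replaced by $R^4$.*

*Proof.* Suppose $\|yB\|_\infty\le1$. Let $\chi_t$ be the indicator that phase $t$ is a pulse, minus the indicator that phase $t+1$ is a pulse. Put $\lambda_j=\sum_t\chi_ty_{(j,t)}$ for $j\ge1$, and $\lambda_0=y_{(0,0)}$. Then $|\lambda_0|\le1$.

If row $(j+1,t)$ is held by its drain, (9) gives

$$|y_{(j+1,t)}+(1+a_t)\lambda_j|\le1.$$

The rows so held form a final segment of the clock. The $2R$ nonzero numbers $\chi_t$ alternate in sign, while $1+a_t$ increases and is at most 3. Hence the sum of $\chi_t(1+a_t)$ over a final segment has absolute value at most 3. It follows that

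$$|\lambda_{j+1}|\le2R+3|\lambda_j|\qquad(j<k).$$

Thus $|\lambda_j|\le2R^2$, and $|y_r|\le7R^2$ on all clock rows through level $k$. The entries (9) therefore contribute at most $84R^3$ to any component of $yB$.

On a row deeper than $k$ we now have $|y_r|\le85R^3$, unless a blocked probe holds it, in which case $|y_r|\le86R^3q^4$. Finally, on the trim rows of levels $j=k,k-1,\dots,1$,

$$|y_{(j,r,i)}|\le85R^3+|y_r|/q.$$

Both bounds follow by induction in this order. ∎

In particular these bases are nonsingular. We use the standard estimate

$$\|\tilde B^{-1}-B^{-1}\|\le2\|B^{-1}\|^2\|\tilde B-B\|, \tag{11}$$

valid when $\|B^{-1}\|\,\|\tilde B-B\|\le1/2$. By (10), (11), and Theorem 1, the actual prices and reduced profits of these bases differ from the nominal ones by at most

$$\nu=q^{-130}.$$

**Theorem 2.** *Consider a state of depth $k$ in which either $k=\ell$ or level $k$ is not in a pulse. Every nonbasic activity has negative reduced profit. Rows held by slacks have price exactly zero, and the other prices are given, to within $\nu$, by Table 2.*

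**Table 2. PRICES**

| Holder of the row | Price |
|---|---|
| drain of $(k,t)$ in the charging state | $a_t$ |
| any other drain | $-1$ |
| blocked probe | $1/q$ |
| dump | $-1/q$ |
| probe $(k,r,i)$ in its own row | $\delta_i/q$ |
| trim $(k,r,i)$, with level $k$ in a test or recovery | between $-6\alpha\delta_i/q$ and $-2\alpha\delta_i/q$ |
| any other trim | between $-1.1$ and $-0.9$ |

*Proof.* We compute with nominal data. The *effective profit* of an activity is $p_j$ less the value of its entries (9) at the current prices.

If the controlling clock has price $-1$ in the rows $t'\ge t$ and zero elsewhere, the sum telescopes and the effective profit is $P_j(t)$. If that clock has prices $a_t$, summation by parts gives the effective profit

$$p_j-\sum_td_t\bigl(P_j(t)-p_j\bigr)\le p_j .$$

Starting from level 0, we obtain the stated prices for drains. The other prices follow by setting the reduced profits of the holders to zero, in the order used in Theorem 1. All prices lie in $[-1.1,2]$, and those of rows deeper than $k$ lie in $[-1/q,1/q]$. Consequently an activity controlled by a level deeper than $k$ has effective profit at most $p_j+12R/q$.

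Consider any nonbasic activity with effective profit at most $p_j+12R/q$. If $p_j=-3$, its reduced profit is below $-1$. If $p_j=-1$, it is a drain or a trim whose own row is held by a slack, dump, or probe. That row has price at least $-1/q$, so the reduced profit is below $-1/2$.

All drains and probes with raised profits are basic. There remain the dumps of level $k$ during a recovery, and its trims during a test or recovery. When nonbasic, these have reduced profits at most $-1/q$ and $-2\alpha\delta_i/q$, respectively. All these margins exceed $\nu$. ∎

Absolute errors of size $\nu$ are harmless for prices. They would be far too large for the values of the variables at deep levels. We therefore measure values from the actual solution of the context.

Call a context for level $k$ *calibrated* if its actual basic solution has two properties. Every holder of a row of level less than $k$ has value at least $q\eta_k$. The slack of every other row $r$ has a value $\beta_r$ satisfying

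$$|\beta_r/h_r^k-1|\le4k\alpha . \tag{12}$$

Both contexts for level 1 are calibrated, because their basic solutions are within $\nu$ of $h$.

Given a calibrated context and a position of level $k$, define the *remainder* of a deeper row $r$ by

$$U_r=\beta_r-\sum_{i:\ (k,r,i)\text{ engaged}}2\alpha\delta_i\,\beta_{(k,r,i)} . \tag{13}$$

**Theorem 3.** *Fix a calibrated context for level $k$, and put $\eta=\eta_k$ and $\zeta=q^{-100}\eta$. Consider a position of level $k$ for which all remainders are at least $q^{-5}\eta/2$.*

*(a) A corresponding state without probes has a positive basic solution. The holder of each deeper row $r$ has value within $\zeta$ of $U_r$, and all other holders have value at least $q\eta_{k+1}$.*

*(b) Suppose the phase is test $i$, no row $(k,r,i)$ is engaged, and $U_r\ge0.9\,\delta_i\eta/q$ whenever $D_k(r)\ge i$. Then the probes can be placed so that the resulting state has a positive basic solution and*

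$$\begin{aligned}U_r&\le\delta_i\beta_{(k,r,i)}+2\zeta&&\text{if probe }(k,r,i)\text{ is blocked},\\ U_r&\ge\delta_i\beta_{(k,r,i)}-2\zeta&&\text{otherwise}.\end{aligned} \tag{14}$$

*Proof.* Let $B$ be the basis without probes. In case (b), assign arbitrary values $g_r\in[0,2\eta/q]$ to the probes $(k,r,i)$. Let $X$ be the resulting solution of the actual equations, and let $X^0$ be the actual basic solution of the context.

Write $M=[G\ I]$ and $\tilde M=[\tilde G\ I]$. Let $\hat X$ agree with $X$ outside $B$ and satisfy $M\hat X=MX^0$. Then $X-\hat X$ is supported on $B$, and

$$\tilde M(X-\hat X)=(\tilde M-M)(X^0-\hat X).$$

Theorem 1 and (11) give

$$\|X-\hat X\|_\infty\le\nu\|\hat X-X^0\|_\infty . \tag{15}$$

Thus the error is proportional to the distance moved from $X^0$.

We can read off $\hat X$ from Table 1. The holders of trim rows of levels less than $k$ keep their values. The holder of a trim row of level $k$ has that row's value $\beta$, less the value of its probe. The holder of a deeper row $r$ has value $U_r$, less $\delta_ig_r$ if $r$ is being tested.

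The activities controlled by level $k$ are therefore at most $2\eta/q$. Their total contribution to a clock row of level $k$ is at most $8K\eta/q$ in absolute value, so its holder lies between $0.8\eta$ and $1.2\eta$.

The activities outside the basis of the context contribute a vector of 1-norm at most $8NK\eta$ to the equations. By the second bound of Theorem 1, each basic variable of the context changes by at most

$$8NKR^4\eta\le24R^8\eta<q\eta/2 .$$

Hence (15) gives $\|X-\hat X\|_\infty\le\zeta$, which proves (a).

In case (b), the same estimates show that all holders are positive, except possibly the slacks $u_{(k,r,i)}$ and $u_r$ for tested rows $r$. These slacks are affine functions of $g$. Consider the continuous map with components

$$g_r+\min\{u_{(k,r,i)}(g),\ u_r(g)/\delta_i\}.$$

Each component is within $q^4\zeta$ of $\min\{\beta_{(k,r,i)},U_r/\delta_i\}$, and so lies in $[\eta/(2q),2\eta/q]$. By Brouwer's theorem the map has a fixed point.

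At the fixed point both slacks are nonnegative and at least one is zero. Let the probe replace a zero slack. We obtain a state with a nonnegative basic solution, which is positive by nondegeneracy. The estimates for the two slacks give (14). ∎

## 5. THE SEQUENCE OF CYCLES

To *impose* a context for level $k$ is to treat a row of level less than $k$ as closed exactly when the context assigns it to an activity, disregarding its timer. All other rows follow (3) and (4).

**Theorem 4.** *Let $1\le k\le\ell$ and $\Delta>0$. Start with zero timers in all rows of level at least $k$. Impose a calibrated pulse context for time $\Delta$, and a calibrated run context thereafter. Then:*

*(a) In every cycle, a state covered by Theorem 2 and extending the imposed context is optimal and has a positive basic solution.*

*(b) From time $4\Delta$ on, all timers of level at least $k$ are zero.*

*(c) At least $R^{\ell-k}$ cycles are completed by time $4\Delta$.*

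*Proof.* We use downward induction on $k$, and write $\eta=\eta_k$.

Under the pulse context, the charging state is optimal by Theorems 2 and 3. At time $\Delta$ the timer of $(k,t)$ is therefore within $\nu\Delta$ of $a_t\Delta$.

We first give two timing estimates. They hold as long as (a) has held, and we shall then verify (a) cycle by cycle.

*The clock.* After time $\Delta$, each positive clock timer of level $k$ decreases at a rate within $\nu$ of 1. Once it reaches zero, its row is held by its slack and the timer stays zero. Thus the clock rows open in order, and phase $t$ lasts for a time within $8\nu\Delta$ of $d_t\Delta$. The relative error is less than one percent. The last clock row opens before time $3.1\Delta$. For $k=\ell$ there are no other timers, and Theorems 2 and 3 complete the proof.

*The engaged rows.* Suppose probe $(k,r,i)$ holds its own row during test $i$. That row acquires a timer between $0.98Q_i$ and $1.02Q_i$, where

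$$Q_i=\delta_iT_i\Delta/q\ge\alpha q^{-125}\Delta .$$

After the test, the row is engaged. By (6) and Table 2, its timer loses at most $0.52Q_i$ during the remaining tests and recoveries. During all pulses and runs it loses at most $6R\omega\Delta<0.1Q_i$. It therefore stays closed until the final phase. Since $Q_i<\Delta/q$, it opens during that phase.

*Tests and recoveries.* In the initial phase, the state with no engaged rows is optimal. Put

$$\gamma=4k\alpha,\qquad L_i=\kappa^i\eta/q^2=\delta_i\eta/q .$$

For large $R$ we have $\gamma+4\alpha<0.1$ and $2\zeta<\alpha L_i$. We claim that after recovery $i$ all deeper rows are open, and that

$$|U_r/L_i-1|\le\gamma+3\alpha\qquad\text{whenever } D_k(r)\ge i. \tag{16}$$

For $i=0$, meaning the end of the initial phase, this follows from (12). A remainder does not change in tests after test $D_k(r)$. Thus (16) also supplies the lower bounds on remainders needed in Theorem 3.

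At the start of test $i$, take the state supplied by Theorem 3(b). The rows newly held by probes have positive prices, and all rows with negative prices are closed. This state is therefore optimal, and it persists throughout the test.

Write $\Theta=\delta_i\beta_{(k,r,i)}$, so that $|\Theta/L_i-1|\le\gamma$. If the probe is blocked, $U_r$ is unchanged. The upper bound in (16) follows from (14), and the lower bound follows from the preceding step.

If the probe is not blocked, its row becomes engaged and $U_r$ decreases by $2\alpha\Theta$. By (14), the new remainder is at least

$$(1-2\alpha)\Theta-\alpha L_i\ge(1-\gamma-3\alpha)L_i .$$

The upper bound is preserved because

$$(1+\gamma+3\alpha)(L_{i-1}-L_i)\le1.2\,\alpha L_i\le2\alpha\Theta .$$

During the recovery, let dumps hold exactly those deeper rows that are still closed. Theorems 2 and 3(a) show that this state is optimal. Each such row was charged at a rate within $\nu$ of $1/q$ during the test, and is now discharged at such a rate. The recovery lasts at least $1.9$ times as long as the test, so all these rows open before it ends. This proves the claim.

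*Pulses and runs.* Keep the engaged set obtained after the last test. Add any pulse or run position of level $k$ with this engaged set to the imposed run context. By (8), (16), and Theorem 3(a), the result is a calibrated context for level $k+1$, the relative error in (12) being at most $\gamma+4\alpha$.

At the first pulse all deeper timers are zero. The charging state of depth $k+1$ is optimal, and the pulse lasts some time $\Delta'\le1.01\,\omega\Delta$. Until the following run ends, the process is exactly the one to which the induction hypothesis applies. In particular (a) continues to hold.

The run lasts at least $3.96\,\omega\Delta>3\Delta'$. Before it ends, at least $R^{\ell-k-1}$ cycles have been completed and all deeper timers have returned to zero. The same argument applies to each of the $R$ pulses, which proves (c).

*The final phase.* As the engaged rows open, remove them from the engaged set. This only increases the remainders, so Theorems 2 and 3(a) continue to give an optimal state. When the last clock row opens, all rows of level at least $k$ are held by their slacks. This proves (a) and (b). ∎

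## 6. THE LOWER BOUND

We now place the timed problem inside a program of the form (1), and arrange that the algorithm reaches it from $\pi=0$.

Fix $a\ge0$. Put

$$m=K+N+2,\qquad H=q^6,\qquad\Lambda=3HN,\qquad Z=m^aq^{200}.$$

The $m$ error variables are named $v_j$, $z_r$, $e$, and $e_*$. The ordinary variables are $\xi_j$, $u_r$, and $\tau$. With the abbreviation

$$W=-pv+3\sum_rz_r+\Lambda e,$$

the equations are

$$\begin{aligned}v_j&=H-\xi_j,\\ e&=1-\tau+\sum_jv_j,\\ z_r&=h_r-(Gv)_r-u_r+He,\\ e_*&=1+ZW .\end{aligned} \tag{17}$$

Successive substitution expresses each error variable in terms of the ordinary variables. This defines $A$ and $b$ through $\varepsilon=b-Ax$. Since $p<0$ and $H\ge\max|G_{rj}|$, every $b_i$ is at least 1.

Give $\tau$ the cost $2\Lambda$, give $u_{(0,0)}$ the cost 10, and give the other ordinary variables the cost 1. Finally, to ensure feasibility, append the $m$ unit columns to $A$, each with cost 100. There are then $2m-1$ ordinary variables.

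**Theorem 5.** *For every $a\ge0$ there is a constant $C$ with the following property. For infinitely many $m$ there are data $A,b,c$, with $m$ equations, fewer than $2m$ variables, and all entries in $[-1,1]$, such that every nondegenerate program within $m^{-C}$ of these data in each entry satisfies:*

*(a) Its costs and right sides are positive, and it has an optimal solution.*

*(b) The primal-dual algorithm, started from $\pi=0$, performs at least $m^{\ln m/(9\ln\ln m)}$ cycles on it. This holds for every choice of weights $w_i\in[1,m^a]$ in each cycle, and for every method of solving the restricted problems exactly.*

*Proof.* We work with (17) and normalize at the end. In each cycle divide the objective of (2) by $Z$ times the weight of $e_*$. This changes only the unit of time. Up to a constant, the nominal objective is then $W$ plus a combination of the other error variables with coefficients at most $q^{-200}$.

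We need the following bases. A *preliminary basis* is obtained from the basis of error variables by replacing any set of the $v_j$ by the corresponding $\xi_j$, and any set of the $z_r$ by the corresponding $u_r$. The basis $B^*$ consists of all $\xi_j$, all $u_r$, $\tau$, and $e_*$.

For each of these bases, (17) can be solved by substitution, with coefficients bounded by a fixed power of $q$ depending on $a$. The inverse of a basis appears in its tableau under the error columns, so it is bounded in the same way. By (11) there is a constant $C_1$ such that a perturbation of size $q^{-C_1}$ changes all these tableaux, including constants and reduced costs, by at most $q^{-160}$. For $C_1$ large enough, $b$ and $c$ also remain positive and the appended columns remain a feasible basis. This gives (a).

For the moment suppose that the appended columns have positive gaps. We check this below.

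*Before the gap of $\tau$ vanishes.* Take the preliminary basis containing exactly those $\xi_j$ and $u_r$ whose gaps are zero. Nominally each $v_j$ is 0 or $H$, while $e\ge1$, $e_*\ge1$, and $u_r+z_r\ge H$. Thus its basic solution is positive.

Let $S$ be the set of rows for which $z_r$ is basic. After substituting for $e$ and for these $z_r$, the coefficient of $v_j$ in $W$ is

$$-p_j+\Lambda+3\sum_{r\in S}(H-G_{rj})\ \ge\ \Lambda .$$

Each nonbasic $z_r$ has coefficient 3. Hence this basis is optimal for (2), also after perturbation, and the multipliers are unique.

Nominally, the gap of a nonbasic $\xi_j$ decreases at rate at least $\Lambda$, and that of a nonbasic $u_r$ decreases at rate 3. The gap of $\tau$ decreases at rate $\Lambda+3H|S|$, which lies between $\Lambda$ and $2\Lambda$. Gaps that have reached zero stay zero, because their variables are basic.

By time $1/2$, therefore, all $\xi_j$ and all $u_r$ other than $u_{(0,0)}$ have zero gaps. The gap of $\tau$ vanishes between times $0.9$ and $2.1$. At that moment the gap of $u_{(0,0)}$ lies between 3 and 10.

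*After the gap of $\tau$ vanishes.* Write the actual equations and objective in terms of the variables outside $B^*$, and set $z=0$, $e=0$. The equations for $u$ and the objective become

$$\tilde Gv+u=\tilde h,\qquad\text{minimize a constant}-\tilde pv .$$

These data are within $q^{-150}$ of $G,h,p$, and only $\tilde p$ depends on the weights. They satisfy the nondegeneracy assumption of Section 3. Indeed, a solution with fewer than $N$ nonzero variables would extend to a solution of the full system with fewer than $m$.

Take any optimal state supplied by Theorem 4, and adjoin all $\xi_j$, $\tau$, and $e_*$ to its basis. Theorem 1 gives $\|v\|_1\le3q^5$, so (17) shows that the adjoined variables are positive. By Table 2, the reduced costs of $z_r$ and $e$, which up to errors tending to zero are

$$3+y_r\qquad\text{and}\qquad\Lambda-H\sum_ry_r,$$

are positive as well. The enlarged basis is therefore optimal for (2), and its multipliers are unique.

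The gaps of $\xi_j$ and $\tau$ remain zero, and the gap of $u_r$ changes at rate $y_r$. Thus the algorithm follows the timed problem exactly.

Initially only row $(0,0)$ is closed. In the charging state of depth 1 its price is within $\nu$ of $-1$, so it opens after a time $\Delta\le10.1$. It is then held by its slack and stays open. These are the pulse and run contexts for level 1, both of which are calibrated. Theorem 4 gives at least $R^{\ell-1}$ cycles before time 45.

*The appended columns.* In all these cycles $\sigma_i$ is at most the normalized weight of $\varepsilon_i$, hence at most 1. Also $|\sigma_i|$ is bounded by a fixed power of $q$, since $\sigma_i$ is that weight less the reduced cost of $\varepsilon_i$. For $C_1$ large enough, the gap of a perturbed unit column therefore decreases at rate at most 2. It cannot vanish before time 45, as was assumed.

*The count.* We have $R\le m\le4R^2+2$ and $\ln(3E+1)=(2+o(1))\ln\ln R$. Hence

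$$\ln R^{\ell-1}=\left(\tfrac12-o(1)\right)\frac{(\ln R)^2}{\ln\ln R}\ge\left(\tfrac18-o(1)\right)\frac{(\ln m)^2}{\ln\ln m}.$$

Finally, divide $A,b,c$ by their largest absolute entry. This does not change the sequence of dual solutions. The divisor and $q^{C_1}$ are bounded by fixed powers of $m$, which gives the constant $C$. ∎

**Theorem 6.** *The primal-dual algorithm, with the zero start for positive costs, does not have polynomial smoothed complexity under independent Gaussian perturbations of $A,b,c$.*

*Proof.* Apply Theorem 5 with $a=0$, and take the standard deviation to be $m^{-C-1}$. Each of the $O(m^2)$ perturbations exceeds $m^{-C}$ in absolute value with probability at most $2\exp(-m^2/2)$. The perturbed program is nondegenerate with probability one. Thus, with probability tending to one, the algorithm performs at least $m^{\ln m/(9\ln\ln m)}$ cycles. The dimensions and the reciprocal of the standard deviation are polynomial in $m$. ∎

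## 7. A NUMERICAL EXAMPLE

Table 3 illustrates one test and its recovery, with small numbers in place of (5). There is a target row with right side $U$ and slack $u$, and a trim row with right side 1 and slack $u'$:

$$\begin{aligned}10\,v_{\text{probe}}+v_{\text{trim}}+v_{\text{dump}}+u&=U,\\ v_{\text{probe}}+v_{\text{trim}}+u'&=1 .\end{aligned}$$

The effective profits of the probe, trim, and dump are $(10,-2,-30)$ during a test of length 1. They are $(-30,-2,-1)$ during a recovery of length 2. Both timers start at zero.

**Table 3. ONE TEST AND RECOVERY**

| $U$ | Time | Positive variables | Prices | Timers at the end |
|---|---|---|---|---|
| 12 | 0 to 1 | $v_{\text{probe}}=1,\ u=2$ | $(0,10)$ | $(0,10)$ |
| 12 | 1 to 3 | $v_{\text{trim}}=1,\ u=11$ | $(0,-2)$ | $(0,6)$ |
| 8 | 0 to 1 | $v_{\text{probe}}=0.8,\ u'=0.2$ | $(1,0)$ | $(1,0)$ |
| 8 | 1 to 2 | $v_{\text{dump}}=8,\ u'=1$ | $(-1,0)$ | $(0,0)$ |
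| 8 | 2 to 3 | $u=8,\ u'=1$ | $(0,0)$ | $(0,0)$ |

In both cases the target ends with a zero timer. Its slack has been reduced if it exceeded the threshold 10, and left alone otherwise. The comparison uses the actual slack, including whatever error the perturbation has put into it. This is why successive levels can reach sizes far below that of the perturbation.
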